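# A Short Proof of Consistency for the Slepian Semi-Wavelet Density Estimator

Claude

*Autonomous unpublished manuscript*

*Walter and Shen (2005) built a density estimator from the translates of the first Slepian function with bandwidth $2^m\pi$ and a fixed concentration interval. Their main result asserts its integrated mean square consistency for densities in the Sobolev space $H^p$, $p>2$. We give a short proof based on Parseval's formula and one elementary lemma. It applies to every square integrable density: for an i.i.d. sample of size $N=N(m)$, the error tends to zero as $m\to\infty$ if and only if $2^{m/2}/N\to0$. The lemma also replaces an estimate in the original argument that is not uniform in the scale.*

**Keywords** Characteristic function; Integrated mean square error; Kernel density estimation; Prolate spheroidal wave functions; Slepian semi-wavelets.

**Mathematics Subject Classification** Primary 62G07; Secondary 33E10, 42C40.

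## 1. Introduction and Notation

The *Slepian functions*, or prolate spheroidal wave functions, arise when one asks how much of the energy of a bandlimited signal can lie in a given interval (Slepian and Pollak, 1961). Walter and Shen (2004) used the first of them as a scaling function, keeping the interval fixed as the bandwidth grows. The resulting *semi-wavelets* were applied to density estimation in Walter and Shen (2005). Since the scaling functions at different levels are not dilates of one function, the usual consistency theorems for kernel estimators do not apply directly.

Proposition 5 of the 2005 paper states that the integrated mean square error (IMSE) of this estimator tends to 0 as the scale $m\to\infty$, provided the density is in $H^p$ with $p>2$. The growth of the sample size $N$ is left implicit, and the variance bound given there calls for $2^m/N\to0$. That proof, the only one we know of, compares the mean of the estimator with a sampling series whose convergence is quoted from the 2004 paper. It then splits each coefficient of the difference into low and high frequencies and estimates the two parts. The variance requires a separate argument, which is omitted.

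Here we dispense with the sampling series, its convergence theorem, and the coefficient estimates. Bias and variance both come from one identity and are bounded by one lemma. The entire proof consists of Lemma 1 and formulas (9)–(11). The result, Proposition 1, needs only $f\in L^2(R)$ and $2^{m/2}/N\to0$, so it contains the original statement.

Several of the ingredients are known. The Fourier expression for the IMSE goes back to Watson and Leadbetter (1963); see Davis (1977) for its use with the sinc kernel. The kernel formula (9) is Eq. (34) of Walter and Shen (2005), who derive it after their consistency result in order to study positivity. We prove it again below. Lemma 1 is an elementary substitute for the Gaussian asymptotics of the first Slepian function (Slepian, 1965; Dunster, 2016), which we do not use.

We write $\hat f(\omega)=\int f(x)e^{-i\omega x}dx$ and denote the norm of $L^2(R)$ by $\|f\|$. The Sobolev norm is given by

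$$\|f\|_{H^p}^2=\int(1+\omega^2)^p|\hat f(\omega)|^2d\omega .$$

Integrals without limits are over the real line. The Paley–Wiener space $B_\sigma$ consists of the functions in $L^2(R)$ whose Fourier transforms vanish outside $[-\sigma,\sigma]$.

### 1.1. *Classical Properties of the First Slepian Function*

Let $\varphi_{0,\sigma,\tau}$ be the function of norm 1 in $B_\sigma$ with the greatest energy on $[-\tau,\tau]$, taken positive at 0. This energy is denoted by $\lambda_0$, so that $0<\lambda_0\le1$. Put

$$c=\sigma\tau,\qquad u(x)=\frac{\varphi_{0,\sigma,\tau}(\tau x)}{\varphi_{0,\sigma,\tau}(0)}.$$

We take the following standard facts from Slepian and Pollak (1961). They are collected, on the interval $[-1,1]$, in Osipov (2012, Sec. 2.1) and Boström et al. (2026, Sec. 2.5).

- The function $u$ is entire, even, real on the real line, and positive on $[-1,1]$.

- It is an eigenfunction of the finite Fourier transform:
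$$\int_{-1}^1u(t)e^{icxt}dt=\gamma\,u(x),\quad x\in R,\qquad \gamma=\sqrt{2\pi\lambda_0/c}. \tag{1}$$

- For a real number $\chi$ depending on $c$, it satisfies
$$\big((1-x^2)u'\big)'=(c^2x^2-\chi)u. \tag{2}$$

The original paper starts from these same facts, with (1) and (2) corresponding to its Eqs. (7) and (3). Nothing else about Slepian functions is assumed in the consistency proof.

## 2. The Prolate Spheroidal Scaling Function

From now on $\tau>0$ is fixed and $\sigma=2^m\pi$. The scaling function at scale $m$ is $\phi_m=\varphi_{0,\sigma,\tau}$. Substituting $x=y/\tau$ and $t=\omega/\sigma$ in (1) shows that $\phi_m(y)$ is a positive multiple of $\int_{-\sigma}^{\sigma}u(\omega/\sigma)e^{i\omega y}d\omega$. Hence

$$g(\omega):=\frac{\hat\phi_m(\omega)}{\hat\phi_m(0)}=\begin{cases}u(\omega/\sigma),&|\omega|\le\sigma,\\ 0,&|\omega|>\sigma.\end{cases} \tag{3}$$

The role of the window width will be played by

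$$h=\sqrt{\tau/\sigma}=2^{-m/2}\sqrt{\tau/\pi}.$$

**Lemma 1.** *Let $c=2^m\pi\tau\ge2$; then, for all real $\omega$,*

$$0\le g(\omega)\le1,\qquad 1-g(\omega)\le\frac{h^2\omega^2}{2},\qquad \int g\le\frac{\sqrt{2\pi}}{h}. \tag{4}$$

To prove this, first set $x=0$ in (1) to get $\int_{-1}^1u=\gamma$. Thus $\int g=\sigma\gamma\le\sigma\sqrt{2\pi/c}=\sqrt{2\pi}/h$, which is the last inequality.

Equation (1) now says that $u$ is the characteristic function of the even probability density $u/\gamma$ on $[-1,1]$. Since $0\le1-\cos y\le y^2/2$, we have

$$0\le1-u(x)=\frac1\gamma\int_{-1}^1(1-\cos cxt)\,u(t)\,dt\le\frac{c^2x^2}{2\gamma}\int_{-1}^1t^2u(t)\,dt=-\frac{u''(0)}{2}x^2=\frac{\chi}{2}x^2. \tag{5}$$

The last two equalities come from differentiating (1) twice at 0 and from evaluating (2) at 0.

Next we show that $\chi\le c$, using the Riccati substitution familiar from Sturm's comparison theory. Let $r=-(1-x^2)u'/u$ on $[0,1]$. Then $r(0)=r(1)=0$, and (2) gives

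$$r'=\chi-c^2x^2+(1-x^2)(u'/u)^2\ \ge\ \chi-c^2x^2+r^2. \tag{6}$$

Let $x_0$ be the largest point of $[0,1]$ at which $r(x)=cx$; there is one, since $r(0)=0$. As $r(1)<c$, we have $x_0<1$ and $r(x)<cx$ on $(x_0,1]$, so $r'(x_0)\le c$. But $r'(x_0)\ge\chi$ by (6). Hence $\chi\le c$.

For $|\omega|\le\sigma$, we have $g(\omega)>0$, and (5) with $x=\omega/\sigma$ gives $0\le1-g(\omega)\le c\omega^2/(2\sigma^2)=h^2\omega^2/2$. For $|\omega|>\sigma$, we have $g(\omega)=0$ and $h^2\omega^2/2>c/2\ge1$. This proves the lemma. ∎

We claim no priority for the inequality $\chi\le c$, which agrees with the classical relation $\chi\sim c$ as $c\to\infty$ (Slepian, 1965). The density $u/\gamma$ also appears, as a mollifier, in Boström et al. (2026).

## 3. Density Estimation with Slepian Semi-Wavelets

We recall the estimator from Eqs. (31) and (32) of Walter and Shen (2005).

**Definition 1.** For an i.i.d. sample $X_1,\dots,X_N$ with density $f$, the *linear semi-wavelet estimator* at scale $m$ is

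$$f_m^l(x)=\frac1N\sum_{j=1}^NK_m(x,X_j), \tag{7}$$

where

$$K_m(x,t)=\sum_{n=-\infty}^{\infty}\frac{\phi_m(x-n2^{-m})\,\phi_m(t-n2^{-m})}{2^m|\hat\phi_m(0)|^2}. \tag{8}$$

Its IMSE is $E\|f_m^l-f\|^2$.

The functions $e_n(\omega)=(2\sigma)^{-1/2}e^{in2^{-m}\omega}$ form an orthonormal basis of $L^2(-\sigma,\sigma)$. By (3) and Fourier inversion,

$$\frac{\phi_m(x-n2^{-m})}{\hat\phi_m(0)}=\frac{\sqrt{2\sigma}}{2\pi}\int_{-\sigma}^{\sigma}g(\omega)e^{i\omega x}\,\overline{e_n(\omega)}\,d\omega .$$

These numbers are real, and $2^{-m}\cdot2\sigma=2\pi$. Parseval's formula therefore shows that (8) converges absolutely to

$$K_m(x,t)=\frac1{2\pi}\int g^2(\omega)e^{i\omega(x-t)}d\omega. \tag{9}$$

It follows that $f_m^l$ has Fourier transform $g^2F_N$, where $F_N(\omega)=N^{-1}\sum_je^{-i\omega X_j}$. As an average of i.i.d. variables of modulus one, $F_N(\omega)$ has mean $\hat f(\omega)$ and variance $(1-|\hat f(\omega)|^2)/N$. For $f\in L^2(R)$, the theorems of Plancherel and Tonelli give

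$$E\|f_m^l-f\|^2=\frac1{2\pi}\int(1-g^2)^2|\hat f|^2d\omega+\frac1{2\pi N}\int g^4\,(1-|\hat f|^2)\,d\omega. \tag{10}$$

When $c\ge2$, Lemma 1 yields $0\le1-g^2\le\min(1,h^2\omega^2)$ and $\int g^4\le\int g\le\sqrt{2\pi}/h$. Hence

$$E\|f_m^l-f\|^2\le\frac1{2\pi}\int\min(1,h^4\omega^4)\,|\hat f(\omega)|^2d\omega+\frac1{\sqrt{2\pi}\,Nh}. \tag{11}$$

As $m\to\infty$ we have $h\to0$, so the first term tends to 0 by dominated convergence. The second tends to 0 if $Nh\to\infty$. This completes the proof of consistency.

The same formulas give a converse and a rate. By (4), $g\ge1/2$ on $[-1/h,1/h]$, so $\int g^4\ge1/(8h)$. Keeping only the second term of (10), we find

$$E\|f_m^l-f\|^2\ge\frac1{Nh}\Big(\frac1{16\pi}-h\|f\|^2\Big). \tag{12}$$

Thus the condition $Nh\to\infty$ is also necessary. For the rate, we insert in (11) the inequality $\min(1,h^4\omega^4)\le|h\omega|^{2q}$, valid for $0<q\le2$. We have proved the following.

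**Proposition 1.** *Let $\tau>0$ be fixed, let $f\in L^2(R)$ be a density, and let $f_m^l$ be the estimator (7) based on an i.i.d. sample of size $N=N(m)$; then the IMSE of $f_m^l$ tends to $0$ as $m\to\infty$ if and only if $2^{m/2}/N\to0$. If moreover $f\in H^p$ for some $p>0$, and $q=\min(p,2)$, then for all $N\ge1$ and all $m$ with $2^m\pi\tau\ge2$,*

$$E\|f_m^l-f\|^2\le\frac{1}{2\pi}\Big(\frac{\tau}{2^m\pi}\Big)^{q}\|f\|_{H^p}^2+\frac{2^{m/2}}{\sqrt{2\tau}\,N}. \tag{13}$$

In particular, the IMSE tends to 0 when $f\in H^p$, $p>2$, and $2^m/N\to0$, which is Proposition 5 of Walter and Shen (2005). Some growth of $N$ has to be understood in that statement, since by (12) the IMSE tends to infinity when $N$ is fixed.

Lemma 1 also repairs a step of the original proof. That proof uses $g(\omega)-1=O((\omega/\sigma)^2)$ on $[-\sigma,\sigma]$ with a constant independent of $m$. Such a bound would give $u(x)\ge\max(0,1-Cx^2)$ on $[-1,1]$, keeping $\int_{-1}^1u$ away from 0. This is impossible, because $\int_{-1}^1u=\gamma\le\sqrt{2\pi/c}\to0$. The difficulty is that the eigenvalue $\chi$ in (5) grows with the scale, and the inequality $\chi\le c$ supplies the missing control.

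## 4. The Slepian Series Estimator

Walter and Shen (2005) also give, as their Proposition 4, a bias bound for a second estimator,

$$\bar f_{k,m}(x)=\frac1N\sum_{n=0}^k\sum_{j=1}^N\varphi_n(x)\varphi_n(X_j),$$

where $\varphi_n=\varphi_{n,\sigma,\tau}$ is the $n$th Slepian function. This result is independent of the one above. Their argument is already short, and we record it only for completeness, writing out the projection estimate that they quote.

The $\varphi_n$ form an orthonormal basis of $B_\sigma$ and satisfy $\int_{-\tau}^{\tau}\varphi_n\varphi_j=\lambda_n\delta_{nj}$, with $\lambda_n$ decreasing (Slepian and Pollak, 1961). If $P$ is the orthogonal projection onto $B_\sigma$, it follows that

$$\int_{-\tau}^{\tau}|Pf-E\bar f_{k,m}|^2dx=\sum_{n>k}\lambda_n|\langle f,\varphi_n\rangle|^2\le\lambda_{k+1}\|f\|^2 .$$

For $f\in H^\alpha$ with $\alpha>1/2$, Schwarz's inequality gives

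$$\|f-Pf\|_\infty^2\le\Big(\frac1{2\pi}\int_{|\omega|>\sigma}|\hat f|\,d\omega\Big)^2\le\frac{\sigma^{1-2\alpha}}{2\pi^2(2\alpha-1)}\|f\|_{H^\alpha}^2 .$$

The triangle inequality in $L^2(-\tau,\tau)$ now yields their bound.

**Proposition 2** (Walter and Shen, 2005). *Let $f\in H^\alpha$, $\alpha>1/2$, be a density; then for every integer $k\ge0$ and every real $m$,*

$$\Big\{\int_{-\tau}^{\tau}|E\bar f_{k,m}-f|^2dx\Big\}^{1/2}\le\sqrt{\lambda_{k+1}}\,\|f\|+\sqrt{\frac{\tau\pi^{-1-2\alpha}2^{m(1-2\alpha)}}{2\alpha-1}}\;\|f\|_{H^\alpha}.$$

## 5. Examples

We return to the semi-wavelet estimator and consider a smooth case and a discontinuous one.

**Example 1.** Densities in $H^2$. By (13), the IMSE is $O(h^4+1/(Nh))$. This order is exact, however smooth $f$ may be. Indeed, the density $u/\gamma$ on $[-1,1]$ is bounded by $1/\gamma$. Its second moment is therefore at least $\gamma^2/12$, that of the uniform density on $[-\gamma/2,\gamma/2]$. Since $1-\cos y\ge y^2/3$ for $|y|\le1$, the integral formula in (5) gives, for $c\ge2$ and $|\omega|\le1/\tau$,

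$$1-g^2(\omega)\ge1-g(\omega)\ge\frac{\tau^2\omega^2\gamma^2}{36}=\frac{\pi\lambda_0}{18}h^2\omega^2 .$$

The maximum $\lambda_0$ does not decrease with $m$, because the spaces $B_\sigma$ are nested. Also, $\hat f$ is continuous with $\hat f(0)=1$. Hence the first term of (10) is at least a positive multiple of $h^4$. Together with (12), this shows that for large $m$ the IMSE lies between two positive multiples of

$$2^{-2m}+2^{m/2}/N,$$

with constants depending only on $f$ and $\tau$. Taking $2^m$ of order $N^{2/5}$ gives the rate $N^{-4/5}$.

**Example 2.** The uniform density on $[-1/2,1/2]$. This density is not covered by the hypothesis $f\in H^p$, $p>2$. Since $|\hat f(\omega)|\le2/|\omega|$, inequality (11) gives, for $c\ge2$,

$$E\|f_m^l-f\|^2\le\frac{16h}{3\pi}+\frac1{\sqrt{2\pi}\,Nh}.$$

This is $O(N^{-1/2})$ when $2^m$ is of order $N$.

## 6. Conclusions

The semi-wavelet estimator multiplies the empirical characteristic function by $g^2$, so its consistency reduces to the three inequalities in (4). These follow in a few lines from the integral and differential equations for the first Slepian function. For a fixed concentration interval and any square integrable density, the estimator is consistent in IMSE as $m\to\infty$ exactly when $2^{m/2}/N\to0$. Although the translates are spaced $2^{-m}$ apart, the window width that governs the error is of order $2^{-m/2}$, and the scale should be chosen accordingly.
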